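\documentclass[a4paper,reqno]{amsart}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb,mathrsfs}
\usepackage{hyperref}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\G}{\mathscr{G}}
\newcommand{\F}{\mathscr{F}}
\newcommand{\R}{\mathbf{R}}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{property}{Property}
\newtheorem{example}{Example}

\title[Mixed Hegselmann-Krause dynamics via a minimal limit point]
{Nondeterministic mixed Hegselmann-Krause dynamics via a minimal limit point}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
In the mixed Hegselmann-Krause model, finitely many agents hold opinions in $\R^d$, and at each step the open-minded ones move part of the way to the average of the opinions near their own. Suppose that, given the past, each agent is open-minded with probability at least $p>0$, and that the stubbornness of the open-minded agents is eventually bounded away from $1$. We give a short proof of Li's theorem in this setting: almost surely, for every $\delta>0$, there is a time at which all components of the neighbor graph have diameter at most $\delta$ in opinion space. The proof uses no energy function, spectral estimate or martingale. It selects the limit point of the trajectory whose sorted norms are lexicographically least, and applies the maximum principle once. The same point turns out to be the limit of the opinions. If the stubbornness of the open-minded agents never exceeds a constant below $1$, we also obtain a non-explicit bound on the expected hitting time. An example shows that the conditioning on the past, which Li leaves implicit, cannot be dropped.
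\end{abstract}

\maketitle

\section{introduction}

The Hegselmann-Krause (HK) model \cite{hk} describes agents who listen only to opinions within a confidence bound $\epsilon>0$ of their own. In the synchronous version everybody moves to the average of what it hears, and in the asynchronous version one random agent does so at each step. The mixed model \cite{li1}, studied earlier as the inertial HK system \cite{cw}, allows partial moves. With $[n]=\{1,\ldots,n\}$, it reads
\begin{equation}\label{model}
x_i(t+1)=\alpha_i(t)x_i(t)+\frac{1-\alpha_i(t)}{|N_i(t)|}\sum_{j\in N_i(t)}x_j(t),
\end{equation}
where, for $i\in[n]$ and $t\geq0$,
\begin{itemize}
\item $x_i(t)\in\R^d$ is the opinion of agent $i$,
\item $N_i(t)=\{j\in[n]:\norm{x_i(t)-x_j(t)}\leq\epsilon\}$ is its neighborhood for the Euclidean norm, and
\item $\alpha_i(t)\in[0,1]$ is its degree of stubbornness.
\end{itemize}
The agents in $U_t=\{i\in[n]:\alpha_i(t)<1\}$ are called \emph{open-minded} at time $t$. We put $\bar\alpha(t)=\max_{i\in U_t}\alpha_i(t)$, with $\max\varnothing=0$. The \emph{past} at time $t$ is the $\sigma$-algebra $\F_t$ generated by $x(0),\alpha(0),\ldots,\alpha(t-1)$. It determines $x(0),\ldots,x(t)$.

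\begin{definition}
The \emph{profile} $\G(t)$ is the undirected graph on $[n]$ in which distinct agents $i,j$ are joined when $j\in N_i(t)$. A component is \emph{$\delta$-trivial} if the opinions of its agents form a set of diameter at most $\delta$. We write
\[
\tau_\delta=\inf\{t\geq0:\text{all components of $\G(t)$ are $\delta$-trivial}\}.
\]
\end{definition}

Our subject is the main theorem of \cite{li2}. We abbreviate almost surely to a.s.

\begin{theorem}[{\cite[Theorem 4]{li2}}]\label{old}
Let the sets $U_t$ be identically distributed, each independent of the past $\F_t$, with a support that contains a partition of $[n]$. If $\limsup_{t\to\infty}\bar\alpha(t)<\gamma<1$ a.s.\ for a constant $\gamma$, then $\tau_\delta<\infty$ a.s.\ for every $\delta>0$.
\end{theorem}

The wording in \cite{li2} is that the $U_t$ are independent and identically distributed. Their independence from the current opinions is used in the proof there, when the conditioning on $U_t$ is removed. Example~\ref{ex} below shows that the statement is false if no such independence is assumed.

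The proof in \cite{li2}, like that of its extension \cite{li3}, follows the energy method of \cite{eb,li1}. One shows that the energy $\sum_{i,j}\min\{\norm{x_i-x_j}^2,\epsilon^2\}$ drops by at least a multiple of the squared displacements; see also \cite{cw}. One then bounds the displacements from below, through the Perron-Frobenius theorem, the Courant-Fischer formula and Cheeger's inequality, and sums the expected drops. For the asynchronous model, Berenbrink et al.\ \cite{bhk} replace the spectral step by a projection and a cut estimate. This is the simplest form of the method that we know, and it still needs both the energy inequality and a lower bound on the displacements.

A second route is due to Touri and Langbort \cite{tl}. They prove a.s.\ convergence of random averaging dynamics whose matrices have diagonals bounded away from zero and are balanced in conditional expectation. This covers \eqref{model} when $\bar\alpha(t)\leq\gamma<1$ at all times. Their proof first establishes a reciprocity inequality for flows between random sets of agents, and then applies martingale convergence to weighted sums of the sorted opinions.

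The proof given here needs none of these estimates. Its only geometric input is that an average of points of a Euclidean ball, not all equal, lies in the interior. Its only probabilistic input is that $(1-p)^k\to0$ for $0<p\leq1$. Several ingredients are familiar. Sorting the opinions comes from \cite{ht,tl}, and \cite{tl} is the work closest to ours in spirit. Etesami \cite{et} uses a lexicographically ordered Lyapunov function for nearest-neighbor dynamics, and arguing from an extreme agent is standard, as in \cite{bht}. What we add is to minimize the sorted vector over the limit points of the trajectory, in the manner of LaSalle's invariance principle. The vector then need not decrease along the trajectory, either pathwise or on average, and there is no drift to estimate.

\section{main results}

We assume throughout, except in Example~\ref{ex}, that for some constant $p>0$,
\begin{equation}\label{H}
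P(i\in U_t\mid\F_t)\geq p\quad\text{a.s., for all }i\in[n]\text{ and }t\geq0.
\end{equation}
In the setting of Theorem~\ref{old}, this holds with $p$ the least probability of a block of the partition. The next statement therefore contains Theorem~\ref{old}.

\begin{theorem}\label{main}
Assume \eqref{H} and that $\limsup_{t\to\infty}\bar\alpha(t)<1$ a.s. Then a.s.\ $\tau_\delta<\infty$ for every $\delta>0$.
\end{theorem}

The sets $U_t$ may thus be dependent, and the upper limit may be random. The argument also yields the conclusions of \cite[Corollary 2]{li2}.

\begin{corollary}\label{cor}
Assume the hypotheses of Theorem~\ref{main}.
\begin{enumerate}
\item[(a)] Almost surely, $x(t)$ converges to some $y$, and for large $t$ two agents $i,j$ are neighbors exactly when $y_i=y_j$. Moreover, there is a random $M\geq4$ such that $\G(t)=\G(\tau_{\epsilon/M})$ for all $t\geq\tau_{\epsilon/M}$.
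\item[(b)] If $\bar\alpha(t)\leq\gamma$ a.s.\ for all $t$ and a constant $\gamma<1$, then $E(\tau_\delta)$ is at most a finite constant depending only on $n,d,\epsilon,\delta,\gamma$ and $p$.
\end{enumerate}
\end{corollary}

In \cite{li2}, the uniform bound $\gamma$ is assumed for asymptotic stability as well. On the other hand, our constant in (b) comes from compactness. We do not recover the explicit polynomial bounds that the energy method gives in \cite{li2,bhk}.

\section{the mixed model}

\begin{definition}
A \emph{state} is a pair $(y,G)$, where $y\in(\R^d)^n$ and $G$ is an undirected graph on $[n]$. The finite set of graphs carries the discrete topology. A state is \emph{flat} if $y_j=y_k$ for every edge $jk$ of $G$. For $a\in[0,1]^n$, define $\Phi(y,G,a)\in(\R^d)^n$ by
\[
\Phi(y,G,a)_k=a_ky_k+\frac{1-a_k}{|N_k|}\sum_{j\in N_k}y_j,
\]
where $N_k$ consists of $k$ and its neighbors in $G$.
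\end{definition}

The map $\Phi$ is continuous, and \eqref{model} says that $x(t+1)=\Phi(\xi_t,\alpha(t))$ with $\xi_t=(x(t),\G(t))$. We keep the graph in the state because it is not a continuous function of the opinions.

\begin{definition}
The \emph{rank} $\rho(y)\in\R^n$ is the list $\norm{y_1},\ldots,\norm{y_n}$ sorted from largest to smallest. Ranks are compared in the lexicographic order $\prec$.
\end{definition}

Since $\rho$ is continuous, every nonempty compact set of states contains one of least rank: minimize the first entry, then the second among the minimizers, and so on.

\begin{lemma}\label{descent}
If $(y,G)$ is not flat, there is an agent $i$ such that $\rho(\Phi(y,G,a))\prec\rho(y)$ for every $a\in[0,1]^n$ with $a_i<1$.
\end{lemma}

\begin{proof}
Let $D$ be the set of agents that have a neighbor with a different opinion, and choose $i\in D$ with $r=\norm{y_i}$ as large as possible. Agents outside $D$ do not move. Let $k\in D$. Each neighbor of $k$ either shares its opinion or, as $G$ is undirected, belongs to $D$. So the points $y_j$, $j\in N_k$, lie in the closed ball of radius $r$ about the origin. They are not all equal, so their average lies in the open ball. Hence $k$ stays in place if $a_k=1$, and lands in the open ball if $a_k<1$.

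Thus every agent that moves goes from norm at most $r$ to norm less than $r$, and $i$ does so from norm exactly $r$. The new rank has the same entries above $r$ as the old one, and fewer entries equal to $r$.
\end{proof}

The second lemma is a case of L\'evy's conditional Borel-Cantelli lemma, which we prove directly. A \emph{limit point} means the limit of a subsequence of $(\xi_t)$.

\begin{lemma}\label{recur}
Assume \eqref{H}. Almost surely, for every limit point $(y,G)$ and every agent $i$, there is a subsequence along which $\xi_t\to(y,G)$ and $i\in U_t$.
\end{lemma}

\begin{proof}
Fix an agent $i$, an open set $V$ of states and a time $s$. Let $B_k$ be the event that $\xi_t\in V$ for at least $k$ times $t\geq s$, and that $i\notin U_t$ at the first $k$ of them. Splitting according to the $k$th of these times and using \eqref{H} gives $P(B_k)\leq(1-p)P(B_{k-1})$, so $P(\bigcap_kB_k)=0$. Hence a.s., if $V$ is visited infinitely often, then it is visited after time $s$ with $i\in U_t$. This holds simultaneously for all $i$, all $s$ and all $V$ in a countable base. Now let $V$ shrink to $(y,G)$ and let $s\to\infty$.
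\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{main}]
Fix an outcome for which Lemma~\ref{recur} holds and $\limsup\bar\alpha(t)<1$. The opinions stay in the convex hull of the initial ones, so the limit points form a nonempty compact set. Let $(y,G)$ be any limit point of least rank.

Suppose that $(y,G)$ is not flat. Take $i$ from Lemma~\ref{descent} and a subsequence from Lemma~\ref{recur}. Thin it so that $\alpha(t)$ tends to some $a$ and $\G(t+1)$ is constant. Then $a_i\leq\limsup\bar\alpha(t)<1$, and $x(t+1)\to\Phi(y,G,a)$ along the subsequence. This produces a limit point of smaller rank, a contradiction.

So $y$ is constant on each component of $G$. Along a subsequence we have $\G(t)=G$ and $x(t)\to y$, so the diameters of all components tend to $0$ along it. Therefore $\tau_\delta<\infty$ for every $\delta>0$.
\end{proof}

\begin{proof}[\bf Proof of Corollary \ref{cor}]
(a) Keep the same outcome and the same $y$, and put $e(t)=\max_k\norm{x_k(t)-y_k}$. We have just shown that every limit point of the form $(y,G')$ is flat. As there are finitely many graphs, there are $\eta>0$ and $t_0$ such that $(y,\G(t))$ is flat whenever $t\geq t_0$ and $e(t)<\eta$. At such a time, $x_k(t+1)$ is a convex combination of opinions $x_j(t)$ with $y_j=y_k$, so $e(t+1)\leq e(t)$. Since $\liminf e(t)=0$, it follows that $e(t)\to0$. For large $t$, then, neighbors have equal limits by flatness, and agents with equal limits are within distance $\epsilon$.

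The times $\tau_{\epsilon/m}$ are nondecreasing in $m$. If they tend to infinity, any large $M$ will do. Otherwise they equal some $t^*$ for all large $m$. In that case every component of $\G(t^*)$ has diameter $0$, nobody moves again, and any large $M$ will do as well.

(b) We first reduce to a compact set of states. Suppose that in some coordinate the initial opinions leave a gap longer than $\epsilon$. By induction the gap is never entered, so the agents on its two sides evolve as separate systems. Translating one side, while keeping the gap longer than $\epsilon$, changes neither the profiles nor $\tau=\tau_\delta$. After shortening all gaps to at most $2\epsilon$ and translating, we may assume that all opinions lie in $[0,2n\epsilon]^d$. Let $X$ be the compact set of states with opinions in this cube.

For $V$ open in $X$, let
\[
\mu(V)=\sup\sum_{t\geq0}P(\xi_t\in V,\ t<\tau),
\]
the supremum being over all processes in $X$ that satisfy the hypotheses of (b) with the given parameters. We must show that $\mu(X)<\infty$. Let $L$ be the closed set of states all of whose open neighborhoods have infinite $\mu$. Since $\mu$ is subadditive, any compact set disjoint from $L$ has an open neighborhood of finite $\mu$. So it suffices to show that $L$ is empty.

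Otherwise, take $(y,G)\in L$ of least rank. It is not flat, because the states near a flat one have $\delta$-trivial components and are not visited before $\tau$. Take $i$ from Lemma~\ref{descent}. The compact set
\[
\{(\Phi(y,G,a),G'):a\in[0,1]^n,\ a_i\leq\gamma,\ G'\text{ a graph on }[n]\}
\]
consists of states of smaller rank. It therefore misses $L$, and has an open neighborhood $W$ with $\mu(W)<\infty$. By uniform continuity, $(y,G)$ has an open neighborhood $V$ such that $\xi_t\in V$ and $i\in U_t$ force $\xi_{t+1}\in W$. By \eqref{H},
\[
p\sum_{t\geq0}P(\xi_t\in V,\ t<\tau)\leq\sum_{t\geq0}P(\xi_{t+1}\in W,\ t<\tau)\leq\mu(W)+1,
\]
where the last term accounts for $t+1=\tau$. Hence $\mu(V)<\infty$, contradicting $(y,G)\in L$.
\end{proof}

It remains to justify our reading of the hypothesis in Theorem~\ref{old}. None of the proofs above depends on what follows.

\begin{property}
If the degrees of stubbornness may depend on future sets $U_s$, then $\tau_\delta$ can be infinite with positive probability. This can happen with $d=2$, with $x(0)$ deterministic, with $\bar\alpha(t)\leq0.6$, and with the $U_t$ independent and uniform on a partition $\{K_1,K_2\}$ of $[n]$.
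\end{property}

\begin{example}\label{ex}
Let $\epsilon=1$ and $\eta=10^{-3}$. Let $f(t)$ and $g(t)$ be the first times $s\geq t$ with $U_s=K_1$ and $U_s=K_2$ respectively, and put
\[
u(t)=\eta2^{-f(t)},\qquad v(t)=u(g(t)).
\]
Both lie in $(0,\eta2^{-t}]$, and $u(t)=v(t)$ exactly when $U_t=K_2$. Also put
\[
b(t)=\tfrac32u(f(t)+1)-\tfrac12u(f(t)),\qquad c(t)=\tfrac52v(g(t)+1)-\tfrac32v(g(t)),
\]
so that $|b(t)|,|c(t)|\leq2\eta2^{-t}$. Let $k(t)$ and $\ell(t)$ count the times $s<t$ with $U_s=K_1$ and $U_s=K_2$ respectively.

Place a leader and two helpers on each of the vertical lines with abscissas $-1,0,1$. The six outer agents belong to $K_1$ and the three middle ones to $K_2$. Prescribe their heights at time $t$ as follows:
\[
\begin{array}{lll}
\text{outer lines:}&\text{leader }u(t),&\text{helpers }b(t)\pm\frac13\,2^{-k(t)};\\[3pt]
\text{middle line:}&\text{leader }v(t),&\text{helpers }c(t)\pm\frac14\,2^{-\ell(t)}.
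\end{array}
\]
The outer heights change only at steps with $U_t=K_1$, and the middle ones only at steps with $U_t=K_2$. Agents on the same line are neighbors, while agents on adjacent lines are neighbors exactly when their heights agree. The absolute heights of the helpers are within one percent of $\frac132^{-k(t)}$ and $\frac142^{-\ell(t)}$, so no helper has a neighbor on another line. Thus the only edges between lines join the leaders, and they are present exactly when $U_t=K_2$.

These positions obey \eqref{model}. Open-minded leaders take stubbornness $0$. If $U_t=K_1$, an outer leader moves to height $(2b(t)+u(t))/3=u(t+1)$. If $U_t=K_2$, the middle leader keeps abscissa $0$ and moves to height $(2c(t)+3v(t))/5=v(t+1)$. For an open-minded helper, write $\theta$ for the signed term $\pm\frac132^{-k(t)}$ or $\pm\frac142^{-\ell(t)}$ in its height. Measured from the average of its line at time $t$, its present and next heights are $\theta(1+e)$ and $\theta(\frac12+e')$ with $|e|,|e'|\leq16\eta$. Their ratio lies in $[0.4,0.6]$ and serves as its stubbornness.

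Far away, add a second group of nine agents built in the same way with $K_1$ and $K_2$ exchanged. Now every profile has an edge of length $1$, so $\tau_\delta=\infty$ for $\delta<1$. The initial configuration takes countably many values, so it equals some $x^*$ on an event of positive probability. Start from $x(0)=x^*$, use the above degrees of stubbornness on that event, and use stubbornness $0$ on $U_t$ elsewhere.
\end{example}

\section{conclusion}

At a state that is not flat, one agent lowers the rank by moving, whatever the others do. Under \eqref{H}, that agent moves infinitely often near each limit point. If the stubbornness of the open-minded agents is eventually bounded away from $1$, a limit point of least rank is therefore flat, and this is the whole proof of Li's theorem. The argument uses only that $\G(t)$ is undirected and determined by the past. Consequently, under the same hypotheses, Theorem~\ref{main} and the convergence of $x(t)$ remain true when the confidence bound is measured in any norm on $\R^d$, or when neighbors must also be adjacent in a fixed undirected social network. For explicit rates in the Euclidean model, the energy method remains the appropriate tool.

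\end{document}
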